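# Hierarchical Gaussian Kernels Learn Exactly Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every bounded regression function on the cube, the best learning exponent that regularized least squares SVMs can reach with hierarchical Gaussian kernels. It equals $2s/(2s+1)$, where $s$ is the dominating mixed smoothness of the function. This holds even if depth, width and weights are chosen by an oracle that knows both the sample and the function. Without noise the exponent is $2s$. Both exponents are attained by explicit kernels of depth two. In particular, the second layer removes the curse of dimensionality for additive functions, whereas no number of layers removes it for ridge functions, which neural networks learn at the one-dimensional rate.

## 1 Introduction

Deep neural networks adapt to hidden low-dimensional structure, and standard kernel methods often do not. It is therefore tempting to give a kernel several layers of trainable weights. The hierarchical Gaussian kernels of Steinwart, Thomann and Schmid [1] were designed with this aim. They are universal, SVMs using them are consistent, and in experiments they were competitive with deep networks. These facts do not say which functions the layers help to learn, or how fast. Learning rates were left open in [1], where the deep case is described as far harder than the shallow one.

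Rates for Gaussian SVMs were obtained in [2], and Hang and Steinwart [3] extended them to kernels of depth one and anisotropic Besov spaces. Stability of the deeper kernels is studied in [4], and other recursive constructions are analyzed in [5, 6]. For functions of dominating mixed smoothness, rates are known for tensor product smoothing splines [7] and for ReLU networks [8]. All these rate results give sufficient conditions for fast learning. In the other direction, lower bounds such as [9] fix the kernel first and then choose a hard function, so they do not apply to a kernel that is tuned to the function. Describing all functions that a method learns at a given rate is the maxiset problem of [10]. Its counterparts in approximation theory are inverse theorems, which are known for noiseless approximation with Sobolev kernels [11, 12]. We are not aware of such a description for kernels whose architecture and weights are learned from noisy data.

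Here we give this description, at the level of exponents, for hierarchical Gaussian kernels. The best exponent for a function $f$ depends on a single number, its dominating mixed smoothness. The main part of the result is an inverse theorem: if any choice of architectures and weights learns $f$ quickly, then $f$ has the corresponding mixed smoothness. There is no bound on depth or width, and no assumption on how the weights are found. The proof uses only that the kernels are mixtures of axis-parallel Gaussians. Hence it also covers multiple kernel learning with such Gaussians, and Matérn kernels with learned length scales.

Section 2 introduces the kernels and the function spaces, and Section 3 states the main results. Section 4 draws the consequences for weight optimization, and Section 5 compares the kernels with shallow ones and with neural networks. The longer proofs are collected in the appendix.

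## 2 Hierarchical Gaussian Kernels and Mixed Smoothness

Let $X=[0,1]^d$. All our kernels are translation invariant, and we write them as functions of $z=x-x'$. The hierarchical Gaussian kernels of depth 1 are
$$g_v(z):=\exp\Big(-\sum_{j=1}^d v_j^2z_j^2\Big),\qquad v\in[0,\infty)^d,$$
where $v_j=0$ means that the $j$-th input is not used. Those of depth $\ell>1$ are
$$k=\exp\Big(-\sum_{i}c_i(1-k_i)\Big),\tag{1}$$
where the sum is finite, $c_i>0$, and the $k_i$ have depth $\ell-1$. In the notation of [1], $c_i=2\gamma^{-2}w_i^2$.

Let $\mathcal M$ be the set of all kernels $K=\int g_v\,d\tau(v)$, where $\tau$ is a finite measure on $[0,\infty)^d$. This *mixing measure* is unique by the uniqueness of Laplace transforms, and its total mass is $K(0)$. The following observation is of a classical type, see Schoenberg [13].

**Lemma 2.1.** *Every hierarchical Gaussian kernel $k$ belongs to $\mathcal M$ and satisfies $k(0)=1$.*

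**Proof of Lemma 2.1:** We have $g_0=1$, and $g_vg_w=g_u$ with $u_j^2=v_j^2+w_j^2$. So $\mathcal M$ is closed under products, and under series with nonnegative coefficients that converge at $0$. Expand the exponential in (1) and use induction on the depth. ∎

For $v\in[0,\infty)^d$, let $\bar v_j$ be the smallest element of $\{1,2,4,\dots\}$ with $\bar v_j\ge v_j$. We call
$$N(v):=\bar v_1\cdots\bar v_d$$
the *resolution* of $g_v$. Inside $X$, a translate of $g_v$ is concentrated on a box of volume about $1/N(v)$.

Our upper bounds use the kernels
$$k_{s,n}(z):=\exp\Big(-\sum_{j=1}^d\sum_{l=0}^{\lceil\log_2n\rceil}4^{-ls}\big(1-e^{-4^lz_j^2}\big)\Big),\qquad s>0.\tag{2}$$
They have depth 2 and $O(d\log n)$ nodes in the first layer, each of which reads one input.

For $s\ge0$, the space $H^s_{\rm mix}$ is the Hilbert tensor product of $d$ copies of the Sobolev space $H^s[0,1]$. For integer $s$, it consists of the functions with $\partial^\gamma f\in L_2(X)$ for all $\gamma\in\{0,\dots,s\}^d$.

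**Definition 2.2.** The *dominating mixed smoothness* of $f\in L_2(X)$ is
$$s(f):=\sup\{s\ge0: f\in H^s_{\rm mix}\}.$$
We put $\rho(f):=2s(f)/(2s(f)+1)$, and $\rho(f):=1$ if $s(f)=\infty$.

## 3 Mathematical Analysis

Let $\mu$ be a distribution on $X$ whose density is bounded away from $0$ and $\infty$, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. Let $f:X\to\mathbb R$ be bounded and measurable. The data set $D$ consists of $n$ independent pairs
$$x_i\sim\mu,\qquad y_i=f(x_i)+\varepsilon_i,$$
where $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $x_i$. For a kernel $k$ with reproducing kernel Hilbert space (RKHS) $H$, the least squares SVM is
$$f_{D,\lambda,k}:=\arg\min_{h\in H}\ \lambda\|h\|_H^2+\frac1n\sum_{i=1}^n(y_i-h(x_i))^2 .$$
Its excess risk is $\|f_{D,\lambda,k}-f\|^2$.

Fix an arbitrary $A\ge1$. If $k\in\mathcal M$ has $k(0)=1$ and mixing measure $\tau$, we call the pair $(k,\lambda)$ *admissible* if
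$$\lambda\ge n^{-A}\qquad\text{and}\qquad n\lambda\ge\tau\{v:N(v)>n\}.\tag{3}$$
Every pair with $\lambda\ge1/n$ is admissible, whatever the kernel. This contains the regime $n\lambda/\ln n\to\infty$ in which [1] proves consistency. Smaller $\lambda$ are allowed as long as the ridge $n\lambda$ dominates the weight of the Gaussians that are too narrow for the sample.

We study the oracle error
$$\mathcal E_n(D):=\inf\big\{\|f_{D,\lambda,k}-f\|^2:\ k\text{ hierarchical Gaussian},\ (k,\lambda)\text{ admissible}\big\}.$$
The infimum runs over all depths, widths and weights, and it is taken after the sample has been drawn. Hence $\mathcal E_n$ is a lower bound for every rule that selects an admissible pair. Probabilities involving such infima may be read as outer probabilities.

**Theorem 3.1.** *Let $\sigma>0$ and $0<\rho<1$.*

1. *If $\rho<\rho(f)$, then $P(\mathcal E_n<n^{-\rho})\to1$. More precisely, if $f\in H^s_{\rm mix}$ with $s>0$, then $k=k_{s,n}$ and $\lambda=(\ln n)^{d-1}/n$ give*
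$$\mathbb E\|f_{D,\lambda,k}-f\|^2=O\Big(\big((\ln n)^{d-1}/n\big)^{2s/(2s+1)}\Big).\tag{4}$$
2. *If $\rho>\rho(f)$, then $\liminf_{n\to\infty}P(\mathcal E_n<n^{-\rho})=0$. This remains true if $k$ ranges over all kernels in $\mathcal M$ with $k(0)=1$.*

The proof of part 2 splits a kernel at a resolution $m$ slightly above $n^{1-\rho}$. If the narrow part is not small, the SVM transmits noise in $m$ directions. An oracle cannot cancel this noise, because all architectures together have only polylogarithmic metric entropy. If the narrow part is small, the wide part alone must approximate $f$. But the wide parts of all kernels lie close to one fixed hyperbolic cross space, and approximation from these spaces characterizes mixed smoothness.

Some lower bound on $\lambda$ is necessary. Arbitrarily flat Gaussians with arbitrarily small $\lambda$ reproduce polynomial least squares of any degree [14], and polynomials have extra resolution at the boundary. For $d=1$ and $f(x)=\sqrt x$ they reach the exponent $4/5$, whereas $\rho(f)=2/3$.

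The second result settles the noiseless case. It also limits methods outside the scope of Theorem 3.1. Fix $B>\|f\|_\infty$, and let $\operatorname{cl}(h)$ denote $h$ clipped at $\pm B$. Define
$$\mathcal E_n'(D):=\inf\Big\{\|\operatorname{cl}(h)-f\|^2:\ h=\sum_{i=1}^nb_ik_i(\cdot-x_i),\ k_i\in\mathcal M,\ k_i(0)=1,\ \sum_{i=1}^n|b_i|\le n^A\Big\}.$$

**Theorem 3.2.** *Let $\rho>0$.*

1. *If $\sigma=0$ and $\rho<2s(f)$, there are $t,a>0$ such that the SVM with kernel $k_{t,n}$ and $\lambda=n^{-a}$ has excess risk less than $n^{-\rho}$ with probability tending to one.*
2. *If $\rho>2s(f)$, then $\liminf_{n\to\infty}P(\mathcal E'_n<n^{-\rho})=0$ for every $A$ and every $\sigma\ge0$.*

The coefficients of the least squares SVM satisfy $\sum|b_i|\le\max_i|y_i|/\lambda$. For a convex Lipschitz loss they can be chosen with $\sum|b_i|=O(1/\lambda)$, see [15, Chapter 5]. So part 2 applies to all these SVMs, clipped or not, whenever $1/\lambda$ grows at most polynomially.

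Two noisy cases are not determined exactly: clipped decision functions, and spiky kernels in the sense of [16] that violate the second condition in (3). When these are allowed, our results place the best exponent between $\rho(f)$ and $2s(f)$.

## 4 Parameter Optimization

In [1] the weights are found by gradient descent and simulated annealing on a non-convex validation error. Theorem 3.1 bounds what such a search can achieve with admissible pairs, even if it finds a global optimum. The bound is already met by validating one scalar.

Let $s_1,s_2,\dots$ enumerate the positive rationals, and split $D$ into two halves. On the first half, train the SVMs of (4) for $s=s_1,\dots,s_{\lceil\ln n\rceil}$ and clip them at $\pm\ln n$. Let $f_D$ be the one with the smallest empirical risk on the second half.

**Corollary 4.1.** *For every $\rho<\rho(f)$ we have $\mathbb E\|f_D-f\|^2=O(n^{-\rho})$.*

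**Proof of Corollary 4.1:** Replace $\varepsilon_i$ by $0$ whenever $|\varepsilon_i|>\ln n$. This keeps the regression function, and it changes the data with a probability that decays faster than any power of $n$. For large $n$, labels and candidates are now bounded by $2\ln n$. By the hold-out inequality [17, Theorem 7.1], the expected excess risk of $f_D$ is at most twice that of the best candidate plus $O((\ln n)^3/n)$. Every rational $s\in(0,s(f))$ is eventually a candidate, so (4) gives the claim. ∎

Optimizing all weights may still improve constants and subpolynomial factors, and these can matter at the sample sizes used in [1].

## 5 Comparison with Shallow Kernels and Neural Networks

For $q>0$ let $w(z):=\sum_{l\ge1}2^{-lq}\cos(2\pi2^lz)$. This function is Hölder smooth of every order below $q$. Put
$$f_{\rm add}(x):=w(x_1)+\dots+w(x_d),\qquad f_{\rm ridge}(x):=w(x_1+\dots+x_d).$$

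**Corollary 5.1.** *We have $s(f_{\rm add})=q$ and $s(f_{\rm ridge})=q/d$. Let $\sigma>0$ and $\rho>2q/(2q+d)$. Then the probability that some admissible pair has excess risk less than $n^{-\rho}$ tends to zero in the following cases:*

1. *$f=f_{\rm ridge}$, and $k$ ranges over all hierarchical Gaussian kernels;*
2. *$f=f_{\rm add}$, and $k$ ranges over the kernels of depth 1.*

The table lists the resulting exponents. Its last column is due to Schmidt-Hieber [18] and concerns empirical risk minimization over sparse ReLU networks.

| | depth 1 | depth 2 | arbitrary depth | ReLU networks |
|---|---|---|---|---|
| $f_{\rm add}$ | $\le\frac{2q}{2q+d}$ | $\frac{2q}{2q+1}$ | $\frac{2q}{2q+1}$ | $\ge\frac{2q}{2q+1}$ |
| $f_{\rm ridge}$ | $\le\frac{2q}{2q+d}$ | $\frac{2q}{2q+d}$ | $\frac{2q}{2q+d}$ | $\ge\frac{2q}{2q+1}$ |

Thus the hierarchy exploits structure that is aligned with the inputs, but it gains nothing in the exponent from the hidden feature $x_1+\dots+x_d$. By Theorem 3.2, neither clipping nor spiky kernels can raise the exponent for $f_{\rm ridge}$ above $2q/d$.

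## A Appendix

Throughout, $n$ is sufficiently large. Constants $c,C>0$ may depend on $d,\mu,f,\sigma$ and on the parameters fixed in each proof, but not on $n$, the sample, or a kernel that varies in $\mathcal M$. On $\mathbb R^n$ we use $\langle\alpha,\beta\rangle_n:=\frac1n\sum\alpha_i\beta_i$ and the corresponding norm $\|\cdot\|_n$. Where a vector is expected, a function stands for its values at $x_1,\dots,x_n$. We write $|z|_\times$ for the product of the absolute values of the coordinates of $z$, and $L_2$ refers to Lebesgue measure.

We need three standard facts. They are tensor products of the corresponding statements for $H^s[0,1]$, see [19, 20].

**(F1)** Every $g\in H^s_{\rm mix}$ has an extension to $\mathbb R^d$ with $\int|\hat g(\omega)|^2\prod_j(1+|\omega_j|)^{2s}d\omega<\infty$. For $s>1/2$, the space $H^s_{\rm mix}$ embeds continuously into $C(X)$.

**(F2)** Fix an integer $r\ge1$. Let $(e_\nu)_{\nu\in\mathbb N^d}$ be the orthonormal basis of $L_2(X)$ formed by tensor products of the singular functions of the embedding $H^r[0,1]\to L_2[0,1]$. Then
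$$\|g\|^2_{H^s_{\rm mix}}\asymp\sum_\nu|\nu|_\times^{2s}\langle g,e_\nu\rangle_{L_2}^2,\qquad 0\le s\le r.$$

**(F3)** For $J\subset\{1,\dots,d\}$ and $\xi\in(0,1/r)^J$, let $\Delta_\xi^r$ apply an $r$-th forward difference with step $\xi_j$ in each coordinate $j\in J$. We set $\Delta^r_\xi g(x)=0$ if one of the evaluation points lies outside $X$. Then
$$\|g\|^2_{H^s_{\rm mix}}\asymp\|g\|_{L_2}^2+\sum_{J\neq\emptyset}\int_{(0,1/r)^J}\|\Delta^r_\xi g\|_{L_2}^2\,|\xi|_\times^{-2s-1}d\xi,\qquad 0<s<r.$$

In (F2) and (F3), the right-hand side is finite exactly for $g\in H^s_{\rm mix}$.

The hyperbolic cross space $V_M:=\operatorname{span}\{e_\nu:|\nu|_\times\le M\}$ has dimension at most $M(1+\ln M)^{d-1}$. By (F2) and the embedding $H^1_{\rm mix}\subset C(X)$,
$$\min_{p\in V_M}\|g-p\|_\infty\le CM^{1-r}\|g\|_{H^r_{\rm mix}}.\tag{5}$$

**Lemma A.1.** *Fix $r$ and $\eta\in(0,1)$, and put $\delta:=n^{-4A-4}$. With probability tending to one, the following hold.*

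*(a) Every axis-parallel box $Q\subset X$ contains at most $C(n\operatorname{vol}Q+\ln n)$ sample points.*

*(b) Any two sample points differ by at least $\delta$ in every coordinate.*

*(c) $\frac12\|p\|\le\|p\|_n\le2\|p\|$ for all $p\in V_{n^{1-\eta}}$.*

**Proof of Lemma A.1:** Every box $Q$ is covered by $2^d$ dyadic boxes with sides at least $1/n$ and volume at most $2^d\max\{\operatorname{vol}Q,1/n\}$. There are at most $(2n)^d$ such dyadic boxes, so Chernoff's bound gives (a). A union bound gives (b).

By [21, Theorem 1], the inequalities in (c) fail on a space $V$ with probability at most $2\dim V\exp(-cn/\kappa)$, where $\kappa:=\sup_{p\in V\setminus\{0\}}\|p\|_\infty^2/\|p\|^2$. Facts (F1) and (F2) with $2s=1+\eta$ give $\kappa\le Cn^{1-\eta^2}$. ∎

### Upper bounds

**Lemma A.2.** *Let $t>1/2$, and let $H$ be the RKHS of $k_{t-1/2,n}$ on $X$. Then $\|h\|_{H^t_{\rm mix}}\le C\|h\|_H$ for all $h\in H$. If $f\in H^s_{\rm mix}$ with $s\le t$, and $1\le m\le n$, there is an $f_m\in H$ with*
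$$\|f-f_m\|^2+m^{-2t}\|f_m\|_H^2\le Cm^{-2s}.$$

**Proof of Lemma A.2:** The kernel is a product of $d$ equal univariate kernels. The spectral measure of each has an atom of mass $e^{-b}$ at $0$ and otherwise the density $e^{-b}\sum_{i\ge1}\psi^{*i}/i!$, where
$$\psi(\omega):=\frac1{2\sqrt\pi}\sum_{l=0}^{\lceil\log_2n\rceil}2^{-2lt}e^{-\omega^2/4^{l+1}},\qquad b:=\int\psi\le C.$$
Let $\psi_0(\omega):=(1+|\omega|)^{-2t}$. Then $\psi\le C\psi_0$ on $\mathbb R$ and $\psi\ge c\psi_0$ on $[-n,n]$. Since $2t>1$, we have $\psi_0*\psi_0\le C\psi_0$. So the density is at most $C\psi_0$ on $\mathbb R$ and at least $c\psi_0$ on $[-n,n]$.

The atom contributes constant functions, which lie in $H^t[0,1]$. Hence the univariate RKHS embeds into $H^t[0,1]$ with norm at most $C$. Taking tensor products gives the first claim.

For the second, extend $f$ by (F1) and restrict its Fourier transform to the set $\{\prod_j(1+|\omega_j|)\le m\}\subset[-n,n]^d$. The resulting function $f_m$ satisfies $\|f-f_m\|^2\le Cm^{-2s}$ and
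$$\|f_m\|_H^2\le C\int|\hat f_m(\omega)|^2\prod_j(1+|\omega_j|)^{2t}d\omega\le Cm^{2t-2s}.\qquad∎$$

**Proof of Theorem 3.1, part 1:** By Markov's inequality it suffices to prove (4). Put $t:=s+1/2$ and $m:=\lambda^{-1/(2t)}$. We use the standard leave-one-out argument, compare [22].

Add an independent point $x_0\sim\mu$. Let $\mathbf K$ be the kernel matrix of $x_0,\dots,x_n$, let $\mathbf f:=(f(x_i))_{i=0}^n$, and put $Q:=\mathbf K(\mathbf K+n\lambda I)^{-1}$. Since $\mathbf K_{00}=1\le n\lambda$, Jensen's inequality gives $Q_{00}\le1/2$.

The function $h:=f_{D,\lambda,k}$ minimizes $n\lambda\|h\|_H^2+\sum_i(y_i-h(x_i))^2$. It remains the minimizer when the observation $(x_0,h(x_0))$ is added. Therefore
$$(1-Q_{00})\big(h(x_0)-f(x_0)\big)=((Q-I)\mathbf f)_0+\sum_{i\ge1}Q_{0i}\varepsilon_i .$$
By exchangeability and $\operatorname{tr}Q^2\le\operatorname{tr}Q$,
$$\mathbb E\|h-f\|^2\le\frac4{n+1}\,\mathbb E\big(|(I-Q)\mathbf f|^2+\sigma^2\operatorname{tr}Q\big).$$

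Comparing the noiseless fit with $f_m$ gives
$$|(I-Q)\mathbf f|^2\le\sum_{i=0}^n(f-f_m)^2(x_i)+n\lambda\|f_m\|_H^2.$$
By Lemma A.2, the expectation of the right-hand side is at most $Cnm^{-2s}$.

Lemma A.2 and (F2) with $r\ge t$ also show that $k$ is dominated, as a positive definite kernel, by $C\sum_\nu|\nu|_\times^{-2t}e_\nu\otimes e_\nu$. The terms with $|\nu|_\times\le m$ give a matrix of rank at most $\dim V_m$. Weyl's inequalities then yield
$$\mathbb E\operatorname{tr}Q\le\dim V_m+\frac C\lambda\sum_{|\nu|_\times>m}|\nu|_\times^{-2t}\le Cm(\ln n)^{d-1}=Cnm^{-2s}.$$
Since $m^{-2s}=\lambda^{2s/(2s+1)}$, this proves (4). ∎

**Proof of Theorem 3.2, part 1:** Choose $0<s<s(f)$ and $\eta>0$ with $2s(1-2\eta)>\rho$, and an integer $r\ge\max\{s,1/\eta\}$. Use the kernel $k_{r-1/2,n}$, and put $m:=n^{1-2\eta}$ and $\lambda:=m^{-2r}$.

For $M=n^{1-\eta}$ we have $M^{1-r}\le\sqrt\lambda$. So on the event (c), inequality (5) and Lemma A.2 give
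$$\|g\|\le2\|g\|_n+C\sqrt\lambda\,\|g\|_H,\qquad g\in H.$$
The minimal value of the SVM objective is at most $Z:=\|f-f_m\|_n^2+\lambda\|f_m\|_H^2$. Taking $g=f_{D,\lambda,k}-f_m$, we obtain $\|g\|^2\le CZ$. Since $\mathbb EZ\le Cm^{-2s}$ and $\|f-f_m\|^2\le Cm^{-2s}$, Markov's inequality finishes the proof. ∎

### Inverse theorems

For $K\in\mathcal M$ with mixing measure $\tau$, let $K^{\le m}$ and $K^{>m}$ be obtained by restricting $\tau$ to $\{N(v)\le m\}$ and $\{N(v)>m\}$. For $\gamma\in\{0,\dots,r\}^d$ we have
$$\|\partial^\gamma g_v\|_\infty\le C\prod_j\bar v_j^{\gamma_j},\qquad\text{and hence}\qquad\|\partial^\gamma K^{\le m}\|_\infty\le CK(0)m^r.\tag{6}$$

**Proof of Theorem 3.2, part 2:** Suppose that the lower limit is positive. Fix $\eta\in(0,1)$ and an integer $r\ge(A+\rho)/\eta$. Take $J\ne\emptyset$ and $\xi\in(0,1/r)^J$ with $|\xi|_\times$ small. Put $n:=\lfloor|\xi|_\times^{-1/(1+2\eta)}\rfloor$ and $m:=n^{1+\eta}$.

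Let $h$ be as in the definition of $\mathcal E'_n$. Splitting each $k_i$ at resolution $m$ gives $h=h^{\le m}+h^{>m}$. By (6),
$$|\Delta_\xi^rh^{\le m}|\le Cn^A(m|\xi|_\times)^r\le Cn^{-\rho}.$$
If $z\in[-1,1]^d$ and $g_v(z)>n^{-A-\rho}$, then $\bar v_j|z_j|\le C\sqrt{\ln n}$ for all $j$. Consequently, $|h^{>m}|\le n^{-\rho}$ outside the random set
$$E:=\bigcup_{i=1}^n\big\{x\in X:|x-x_i|_\times\le C(\ln n)^{d/2}/m\big\},$$
which does not depend on $h$. Each fixed $x$ lies in $E$ with probability at most $Cn(\ln n)^{2d}/m\le n^{-\eta/2}$.

Let $F$ be the set of $x$ for which some evaluation point of $\Delta^r_\xi$ lies in $E$. By Fubini's theorem,
$$\mathbb E\|1_F\Delta^r_\xi f\|_{L_2}^2\le Cn^{-\eta/2}\|\Delta^r_\xi f\|_{L_2}^2.$$
So $\|1_F\Delta^r_\xi f\|^2_{L_2}\le\frac12\|\Delta^r_\xi f\|^2_{L_2}$ with probability at least $1-Cn^{-\eta/2}$. For large $n$ we can therefore fix a sample with this property and an $h$ with $\|\operatorname{cl}(h)-f\|^2<n^{-\rho}$.

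For $x\notin F$ we have $|\Delta^r_\xi h(x)|\le Cn^{-\rho}$. Since $f$ is bounded, it follows that
$$|\Delta^r_\xi f(x)|\le Cn^{-\rho}+C\sum_{x'}\min\{1,|f(x')-h(x')|\},$$
where $x'$ runs over the evaluation points. Moreover, $\min\{1,|f-h|\}\le C|f-\operatorname{cl}(h)|$ because $B>\|f\|_\infty$. Integrating over $X\setminus F$, we get
$$\|\Delta_\xi^rf\|_{L_2}\le Cn^{-\rho/2}\le C|\xi|_\times^{\rho/(2+4\eta)}.$$
When $|\xi|_\times$ is bounded away from zero, the same bound is trivial. Now (F3) gives $s(f)\ge\rho/(2+4\eta)$, and letting $\eta\to0$ contradicts $\rho>2s(f)$. ∎

We turn to the noisy case and absorb $\lambda$ into the kernel. If $(k,\lambda)$ is admissible, then $K:=k/\lambda$ belongs to
$$\mathcal K_n:=\{K\in\mathcal M:\ K(0)\le n^A,\ K^{>n}(0)\le n\}.$$
This set is closed under restriction of the mixing measure. For $\alpha,y\in\mathbb R^n$ we write
$$K\alpha:=\frac1n\sum_i\alpha_iK(\cdot-x_i),\qquad G_K:=\frac1n\big(K(x_i-x_j)\big)_{i,j},\qquad S_Ky:=K(I+G_K)^{-1}y.$$
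Then $f_{D,\lambda,k}=S_Ky$. We measure the size of $K$ by
$$\theta(K):=\int N(v)^{-1}d\tau(v).$$

**Lemma A.3.** *On the event (a), all $K\in\mathcal K_n$ and $\alpha\in\mathbb R^n$ satisfy, with $\theta=\theta(K)$,*
$$\|K\alpha\|_n\le C(1+\theta)(\ln n)\|\alpha\|_n,\qquad\|K\alpha\|^2\le C\theta(1+\theta)(\ln n)\|\alpha\|_n^2.$$

**Proof of Lemma A.3:** For $x\in X$ and $l\in\mathbb N^d$, the box $Q_l:=\{x'\in X:v_j|x_j-x_j'|\le l_j\text{ for all }j\}$ has volume at most $4^d|l|_\times/N(v)$. On $X$ we have $g_v(x-\cdot)\le\sum_le^{-\sum_j(l_j-1)^2}1_{Q_l}$. Integrating over $v$, we obtain
$$\int K(x-x')\,d\mu(x')\le C\theta,\qquad\frac1n\sum_iK(x-x_i)\le C\Big(\theta+K(0)\frac{\ln n}n\Big).$$
Moreover, $K(0)=K^{\le n}(0)+K^{>n}(0)\le n\theta+n$. Since $K\ge0$, the Cauchy–Schwarz inequality gives
$$(K\alpha)(x)^2\le C(1+\theta)(\ln n)\,\frac1n\sum_i\alpha_i^2K(x-x_i).$$
Integrate this with respect to the empirical measure and with respect to $\mu$. ∎

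The next lemma makes the argument uniform over all architectures.

**Lemma A.4.** *Every $\mathcal F\subset\mathcal K_n$ has a subset $\mathcal F^*$, independent of the sample, with $\ln|\mathcal F^*|\le C(\ln n)^{2d+1}$ and the following property. For each $K\in\mathcal F$ there is a $K'\in\mathcal F^*$ such that, on the event (b),*
$$\|S_Ky-S_{K'}y\|\le Cn^{-3}\|y\|_n,\qquad y\in\mathbb R^n.$$

**Proof of Lemma A.4:** Each $K\in\mathcal K_n$ is even in every variable. It is holomorphic and bounded by $n^A$ on the product of the sectors $|\arg z_j|<\pi/4$.

Cover $[\delta,1]^d$ by $O((\ln n)^d)$ products of intervals $[2^{-l-1},2^{-l}]$. Such an interval with midpoint $z_0$ has half-length $z_0/3$, and the disc of radius $2z_0/3$ about $z_0$ lies in the sector. After rescaling a box to $[-1,1]^d$, Cauchy's estimate therefore bounds the Taylor coefficient of $K$ of order $\gamma$ by $n^A2^{-(\gamma_1+\dots+\gamma_d)}$.

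On each box, keep the coefficients of total degree at most $C\ln n$. Round them, and also $K(0)$, to multiples of $\delta/n$. This divides $\mathcal F$ into at most $\exp(C(\ln n)^{2d+1})$ classes. Let $\mathcal F^*$ contain one kernel from each class.

Two kernels $K,K'$ in the same class differ by at most $\delta$ at $0$ and at all $z\in[-1,1]^d$ with $\min_j|z_j|\ge\delta$. So on (b), the operator norm of $G_K-G_{K'}$ is at most $\delta$. For $\alpha:=(I+G_K)^{-1}y$ and $\alpha':=(I+G_{K'})^{-1}y$, the resolvent identity gives $\|\alpha-\alpha'\|_n\le\delta\|y\|_n$. Also, $\|(K-K')(\cdot-x_i)\|\le\delta+Cn^A\sqrt\delta$ for every $i$. Hence
$$\|K\alpha-K'\alpha'\|\le\big(n^A\delta+\delta+Cn^A\sqrt\delta\big)\|y\|_n\le Cn^{-3}\|y\|_n.\qquad∎$$

Fix a nonnegative $\phi\in C_c^\infty(0,1)$ with integral one. For $a\in\{1,2,4,\dots\}^d$, let $U_a$ be the span of the $|a|_\times$ disjointly supported functions $\prod_j\phi(a_jx_j-l_j)$ with integers $0\le l_j<a_j$. For a finite signed measure $\zeta$, put
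$$E_K(\zeta):=\iint K(x-x')\,d\zeta(x)\,d\zeta(x').$$
This is a nonnegative quadratic form. A function $u$ is identified with the measure $u\,dx$.

**Lemma A.5.** *If $a_j\le\bar v_j$ for all $j$, then $E_{g_v}(u)\ge c\|u\|^2_{L_2}/N(v)$ for all $u\in U_a$.*

**Proof of Lemma A.5:** Both quadratic forms are tensor products, so we may assume $d=1$. If $v\le1$, then $a=1$, and the claim follows from $E_{g_v}(\phi)\ge e^{-1}$.

If $v>1$, then $a\le\bar v<2v$. For $u=\sum_lu_l\phi(a\cdot-l)$ we have $\hat u(\omega)=a^{-1}\hat\phi(\omega/a)\sum_lu_le^{-il\omega/a}$. For $|\omega|\le\pi$ we also have $|\hat\phi(\omega)|\ge\int\phi(x)\cos(\pi(x-\frac12))\,dx>0$. By Parseval's identity,
$$E_{g_v}(u)=\frac1{2\sqrt\pi\,v}\int|\hat u(\omega)|^2e^{-\omega^2/(4v^2)}d\omega\ge\frac c{\bar v}\int_{-\pi a}^{\pi a}|\hat u|^2\ge\frac c{\bar va}\sum_lu_l^2\ge\frac c{\bar v}\|u\|^2_{L_2}.\qquad∎$$

From now on let $\sigma>0$, $0<\rho<1$ and $0<\eta<\rho/8$. Let $m$ be the power of two with
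$$n^{1-\rho+5\eta}\le m<2n^{1-\rho+5\eta},$$
and put $r:=\lceil(A+4)/\eta\rceil$ and $M:=mn^\eta$. Then $M\le n^{1-\eta}$, so (c) applies to $V_M$. By (5), every smooth $g$ satisfies
$$\max_{\gamma\in\{0,\dots,r\}^d}\|\partial^\gamma g\|_\infty\le b\,n^Am^r\quad\Longrightarrow\quad\min_{p\in V_M}\|g-p\|_\infty\le Cbn^{-3}.\tag{7}$$
By (6), this applies to $g=K^{\le m}\alpha$ with $b=C\|\alpha\|_n$ whenever $K\in\mathcal K_n$.

Let $p_0$ be the $L_2(\mu)$-projection of $f$ onto $V_M$. We call the inputs $x_1,\dots,x_n$ *good* if (a), (b) and (c) hold and $\|f-p_0\|_n\le(\ln n)\|f-p_0\|$. By Lemma A.1 and Markov's inequality, the inputs are good with probability tending to one. In the next two lemmas the inputs are fixed and good, and probabilities refer to the noise.

**Lemma A.6.** *Let $K\in\mathcal K_n$ satisfy $\theta:=\theta(K^{>m})>n^{-\eta}$. Then*
$$P\big(\|S_Ky-f\|\le2n^{-\rho/2}\big)\le e^{-m}.$$

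**Proof of Lemma A.6:** For every $v$ with $N(v)>m$ there is an $a\in\{1,2,4,\dots\}^d$ with $|a|_\times=m$ and $a\le\bar v$ coordinatewise. There are $O((\ln n)^d)$ such vectors $a$. So we can choose $a$ such that the part $K'$ of $K^{>m}$ belonging to $\{v:\bar v\ge a\}$ satisfies
$$c\theta(\ln n)^{-d}\le\theta(K')\le\theta.$$

Let $u\in U_a$ with $\|u\|_{L_2}=1$, and put $\beta:=(I+G_K)^{-1}(K*u)\in\mathbb R^n$. Then
$$\int u\,S_Ky\,dx=\langle\beta,y\rangle_n.\tag{8}$$
We claim that $\|\beta\|_n\ge n^{-2\eta}$. To see this, define
$$\zeta:=u\,dx-\frac1n\sum_i\beta_i\delta_{x_i},\qquad h:=K*\zeta=(K*u-K^{\le m}\beta)-K^{>m}\beta,$$
where $\delta_{x_i}$ is the Dirac measure. The definition of $\beta$ says that $h(x_i)=\beta_i$ for all $i$.

For $\gamma\in\{0,\dots,r\}^d$ we have $\|\partial^\gamma(K*u)\|_\infty\le n^A\|\partial^\gamma u\|_{L_2}\le Cn^Am^r$. So by (7), the function $K*u-K^{\le m}\beta$ is uniformly within $Cn^{-3}(1+\|\beta\|_n)$ of some $p\in V_M$. By Lemma A.3, both norms of $K^{>m}\beta$ are at most $C(1+\theta)(\ln n)\|\beta\|_n$. Using (c) for $p$, we obtain
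$$\|h\|\le2\|h\|_n+2\|h-p\|_n+\|h-p\|\le C(1+\theta)(\ln n)\|\beta\|_n+Cn^{-3}.$$
Since $K-K'$ is positive definite,
$$E_{K'}(\zeta)\le E_K(\zeta)=\int h\,d\zeta=\int uh\,dx-\|\beta\|_n^2\le C\|h\|.$$
Lemmas A.5 and A.3 now give
$$\frac{c\,\theta}{(\ln n)^{d}}\le E_{K'}(u)\le2E_{K'}(\zeta)+2\langle\beta,K'\beta\rangle_n\le C(1+\theta)(\ln n)\big(\|\beta\|_n+\|\beta\|_n^2\big)+Cn^{-3}.$$
As $\theta/(1+\theta)\ge n^{-\eta}/2$, the claim follows.

The $L_2$-projection of $S_Ky-f$ onto the $m$-dimensional space $U_a$ is a Gaussian vector. By (8) and the claim, its variance in every direction is at least $\sigma^2n^{-1-4\eta}$. Whatever its mean, its density is therefore at most $(2\pi\sigma^2n^{-1-4\eta})^{-m/2}$. On the event in question it lies in the centered ball of radius $Cn^{-\rho/2}$, whose volume is at most $(Cn^{-\rho}/m)^{m/2}$. The probability is thus at most
$$\big(Cn^{1-\rho+4\eta}/m\big)^{m/2}\le(Cn^{-\eta})^{m/2}\le e^{-m}.\qquad∎$$

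**Lemma A.7.** *Let $K\in\mathcal K_n$ satisfy $\theta(K^{>m})\le n^{-\eta}$, and put $\alpha:=(I+G_K)^{-1}y$. Outside an event of probability at most $e^{-m}$, the inequalities $\|y\|_n\le\ln n$ and $\|S_Ky-f\|\le2n^{-\rho/2}$ imply*
$$\|f-K^{\le m}\alpha\|\le n^{-\rho/2+4\eta}.\tag{9}$$

**Proof of Lemma A.7:** Put $g:=K^{\le m}\alpha$ and $R:=S_{K^{>m}}$. The equation for $\alpha$ can be written as $(I+G_{K^{>m}})\alpha=y-g$. Hence
$$S_Ky=g+R(f-g)+R\varepsilon.\tag{10}$$
By Lemma A.3, the operator $R:(\mathbb R^n,\|\cdot\|_n)\to L_2(\mu)$ has norm at most $n^{-\eta/4}$.

Let $\Pi$ be the $L_2(\mu)$-projection onto $W:=V_M+\mathbb Rf$. Then $\Pi R\varepsilon$ is a centered Gaussian vector in $W$ with variance at most $\sigma^2/n$ in every direction. The $\chi^2$ tail bound shows that, with probability at least $1-e^{-m}$,
$$\|\Pi R\varepsilon\|^2\le\frac{\sigma^2}n(2\dim W+3m)\le n^{-\rho+7\eta}.$$

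Since $\|\alpha\|_n\le\|y\|_n\le\ln n$, (7) provides a $p\in V_M$ with $\|g-p\|_\infty\le n^{-2}$. Subtract $f$ from (10) and apply $\Pi$. Because $p-f\in W$, this gives
$$\|f-p\|\le\|S_Ky-f\|+n^{-\eta/4}\|f-p\|_n+2n^{-2}+\|\Pi R\varepsilon\|.$$
For good inputs, Pythagoras' theorem yields
$$\|f-p\|_n\le(\ln n)\|f-p_0\|+2\|p_0-p\|\le(\ln n+2)\|f-p\|.$$
So the term $n^{-\eta/4}\|f-p\|_n$ can be absorbed into the left-hand side. We get $\|f-p\|\le Cn^{-\rho/2+7\eta/2}$, which implies (9). ∎

**Theorem A.8.** *Let $\mathcal F_n\subset\mathcal K_n$ be deterministic sets. With probability tending to one, the following holds. If some kernel $K_0\in\mathcal F_n$ satisfies $\|S_{K_0}y-f\|^2<n^{-\rho}$, then (9) holds for some $K\in\mathcal F_n$ and some $\alpha$ with $\|\alpha\|_n\le\ln n$.*

**Proof of Theorem A.8:** With probability tending to one, the inputs are good and $\|y\|_n\le\ln n$. Since $|\mathcal F_n^*|e^{-m}\to0$, we may also exclude the exceptional events of Lemmas A.6 and A.7 for all kernels in $\mathcal F_n^*$ at once. Given $K_0$, Lemma A.4 provides a $K\in\mathcal F_n^*$ with $\|S_Ky-f\|\le2n^{-\rho/2}$. Lemma A.6 forces $\theta(K^{>m})\le n^{-\eta}$, and Lemma A.7 gives (9). ∎

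**Proof of Theorem 3.1, part 2:** Suppose that the lower limit is positive, and apply Theorem A.8 with $\mathcal F_n=\mathcal K_n$. For every large $n$, some sample then satisfies (9). Together with (7), this gives the deterministic bound
$$\min_{p\in V_M}\|f-p\|\le2n^{-\rho/2+4\eta},\qquad M\le2n^{1-\rho+6\eta}.$$
As this holds for all large $n$, we obtain for all $T\ge1$ that
$$\sum_{|\nu|_\times>T}\langle f,e_\nu\rangle_{L_2}^2\le CT^{-2s_\eta},\qquad s_\eta:=\frac{\rho/2-4\eta}{1-\rho+6\eta}\le r.$$
Summing over dyadic $T$ and using (F2), we find $f\in H^s_{\rm mix}$ for all $s<s_\eta$. Letting $\eta\to0$ gives $s(f)\ge\rho/(2-2\rho)$. This means $\rho\le\rho(f)$, a contradiction. ∎

**Proof of Corollary 5.1:** The $l$-th terms of $f_{\rm add}$ and $f_{\rm ridge}$ have $H^s_{\rm mix}$-norms $O(2^{l(s-q)})$ and $O(2^{l(ds-q)})$, respectively. Hence $s(f_{\rm add})\ge q$ and $s(f_{\rm ridge})\ge q/d$.

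Let $J=\{1,\dots,d\}$ for $f=f_{\rm ridge}$, and let $J$ be any singleton for $f=f_{\rm add}$. Both functions have period $1/2$ in each variable. A difference with step in $[2^{-l-2},2^{-l-1}]$ multiplies the Fourier coefficients of the $l$-th term by a number of modulus at least $\sqrt2$. So for large $l$, Parseval's identity on $[0,1/2]^d$ gives
$$\|\Delta^r_\xi f\|_{L_2}\ge c\,2^{-lq},\qquad\xi\in[2^{-l-2},2^{-l-1}]^J.\tag{11}$$
By (F3), it follows that $s(f_{\rm add})\le q$ and $s(f_{\rm ridge})\le q/d$.

For the remaining claims we may assume $\rho<1$. Apply Theorem A.8 to the set of kernels $k/\lambda$ in question, and suppose that (9) holds for $g=K^{\le m}\alpha$. In case 2, either $g=0$ or $K$ is a multiple of a single $g_v$ with $N(v)\le m$. In the latter situation we take $J=\{j\}$ with $\bar v_j\le m^{1/d}$.

In both cases choose $l$ with $2^l\asymp m^{1/d}n^\eta$, and let all steps equal $2^{-l-1}$. By (6),
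$$|\Delta^r_\xi g|\le Cn^{A-\eta r}\ln n\le n^{-3}.$$
Combining this with (9) and (11), we obtain
$$\big(m^{1/d}n^\eta\big)^{-q}\le Cn^{-\rho/2+4\eta}.$$
Since $\rho>2q/(2q+d)$ means $q(1-\rho)/d<\rho/2$, this is false for small $\eta$ and large $n$. So (9) is impossible, and Theorem A.8 shows that the probability tends to zero. ∎
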